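# The Number of Nondominated Extreme Points of Random Multi-Objective Knapsack Problems and the Cost of Dichotomic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic numbers of nondominated extreme points and of nondominated facets of the knapsack problem with $n$ random items and any fixed number $p$ of objectives. Both are explicit constants times $(n/\sqrt{\ln n})^{p-1}$, and their ratio tends to an angle sum of the regular simplex. It follows that the dichotomic search algorithms of Przybylski, Klamroth and Lacour solve asymptotically $2$, $3$, about $6.70$ and about $21.44$ weighted sum problems per extreme point for $p=2,3,4,5$. These numbers do not depend on the density of the items, the capacity, or the order of the search. The proof shows that the nearly optimal solutions converge to a mixed Poisson process, so that the weight set decomposition is locally a Gaussian Voronoi tessellation. Published experiments are consistent with both the logarithmic factor and the constants per point.

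## 1 Introduction

The cost of computing all nondominated extreme points by weighted sums is governed by two numbers. Each extreme point has to be found, and each nondominated facet has to be confirmed. Random knapsack instances are a standard test for such methods. On them, Przybylski et al. (2019) report slightly fewer extreme points than a growth like $n^{p-1}$ would suggest. With four objectives, they need between 5.8 and 6.5 solver calls per point. This paper asks which laws lie behind these figures, and determines them for every $p$.

The multi-objective knapsack problem is
$$\max\Big\{z(x)=\sum_{i=1}^n x_ic_i : x\in X\Big\},\qquad X=\Big\{x\in\{0,1\}^n:\sum_{i=1}^n w_ix_i\le\beta n\Big\}. \tag{$p$KP}$$
We call $c_i\in\mathbb R^p$ the *profit* and $w_i$ the *size* of item $i$. Throughout, the vectors $(c_i,w_i)$ are independent and have a common density on $[0,1]^{p+1}$ that is positive and Lipschitz on this closed cube. The profits and the size of one item may thus be correlated. The numbers $p\ge2$ and $\beta\in(0,\mathbb Ew_1)$ are fixed, and $d:=p-1$. The letters $c,C$ denote positive constants independent of $n$.

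Let $Y=z(X)$. A vertex or facet of $\operatorname{conv}Y$ is *nondominated* if it maximizes a weighted sum with positive weights. We write $N_n$ for the number of nondominated vertices (the nondominated extreme points), $F_n$ for the number of nondominated facets, and $K_n$ for the number of solver calls of the dichotomic search.

**Definition 1.** Let $\theta_p$ be the sum of the solid angles at the $p$ vertices of a regular $d$-dimensional simplex, the full angle being $1$.

In particular,
$$\theta_2=1,\qquad\theta_3=\tfrac12,\qquad\theta_4=\tfrac1\pi\arccos\tfrac{23}{27},\qquad\theta_5=\tfrac5{2\pi}\arccos\tfrac14-1.$$
Our main results, Propositions 8 and 9, give an explicit constant $C^*>0$ such that, in probability,
$$\frac{N_n}{(n/\sqrt{\ln n})^{p-1}}\to C^*,\qquad \frac{F_n}{N_n}\to\frac1{\theta_p},\qquad \frac{K_n}{N_n}\to1+\frac1{\theta_p}.$$
Informally, adjacent extreme points come from solutions that differ in order $\ln n$ items. They are therefore about $\sqrt{\ln n}$ apart, on a frontier whose diameter is of order $n$.

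The bi-objective dichotomic scheme is due to Cohon (1978) and Aneja and Nair (1979). Methods for more objectives were given by Przybylski et al. (2010), Özpeynirci and Köksalan (2010), Bökler and Mutzel (2015) and Przybylski et al. (2019). Their known complexity bounds are expressed in terms of $N_n$. We are not aware of an earlier determination of the order of $N_n$ for random knapsack problems, even for $p=2$, or of the limit of $K_n/N_n$ for any $p\ge4$.

Section 2 describes what has to be counted. Section 3 reviews earlier results on random instances. Section 4 contains the new analysis, and Section 5 compares it with published experiments.

## 2 The dichotomic scheme and difficulties in counting its calls

### 2.1 Nodes of the weight set decomposition

We identify a weight with its first $d$ components, so that $W^0=\{\lambda\in\mathbb R^d:\lambda>0,\ \sum_k\lambda_k<1\}$. Put $e_i=c_i^p$ and $g_i=(c_i^k-c_i^p)_{k\le d}$. The weighted profit of item $i$ is $s_i(\lambda)=e_i+\lambda\cdot g_i$, and the *slope* of a solution is $g(x)=\sum_ix_ig_i$.

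Let $v_n(\lambda)=\max_{x\in X}\sum_ix_is_i(\lambda)$ and let $X(\lambda)$ be the set of maximizers. Define
$$P(\lambda)=\operatorname{conv}g(X(\lambda))=\partial v_n(\lambda),\qquad V(\lambda)=\operatorname{vol}P(\lambda).$$
A *node* is a weight $\mu\in W^0$ with $V(\mu)>0$. The nodes are the normals of the nondominated facets. Sums over $\mu$ always run over nodes. The polytopes $P(\mu)$ have disjoint interiors, so $\sum_\mu V(\mu)\le(2n)^d$. We use the same terms for any maximum of affine functions.

The function $v_n$ induces a subdivision of $\operatorname{cl}W^0$. Its $d$-dimensional cells correspond to the nondominated extreme points (Przybylski et al., 2010). Its vertices are the nodes and the *boundary vertices*. The latter are the $p$ corners and the nodes of the subproblems with fewer objectives, and we denote their number by $F_n^\partial$.

**Lemma 1.** *Almost surely, for every $\lambda$, the set $X(\lambda)$ has dimension at most $d$ and at most $2^d$ elements, $g$ is injective on its affine hull, and $z(x)$ is a vertex of $\operatorname{conv}Y$ for all $x\in X(\lambda)$.*

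*Proof.* Almost surely, $z$ preserves the linear independence of any family of at most $p$ vectors in $\{-1,0,1\}^n$, because a suitable minor is a nonzero polynomial in the profits. As $z(X(\lambda))$ lies in a hyperplane, $X(\lambda)$ has dimension at most $d$ and $z$ is injective on its affine hull. On this hull $g(x)$ determines $z(x)$. Finally, binary vectors are in convex position, and an affine space of dimension $l$ contains at most $2^l$ of them. ∎

We use four translation invariant functionals of a $d$-dimensional polytope $P$:

- $\psi_1(P)=1$;
- $\psi_2(P)$ is the number of vertices;
- $\psi_3(P)$ is the number of vertices whose outer normal cone contains only lexicographically nonnegative vectors;
- $\psi_4(P)=\operatorname{vol}P$.

Thus $\psi_3(P(\mu))$ counts the cells whose lexicographically smallest point is $\mu$, and
$$F_n=\sum_\mu\psi_1(P(\mu)),\qquad 0\le N_n-\sum_\mu\psi_3(P(\mu))\le2^dF_n^\partial. \tag{1}$$

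### 2.2 Difficulty with more than three objectives

The algorithms of Przybylski et al. (2019) maintain the convex hull of the known points. They solve the weighted sum problem of an unexplored facet with positive normal, which either yields a new point or confirms the facet. `Dummy_Dichotomy` starts from $p$ dummy points with a large coordinate $M$. `Bd_Dichotomy` starts from the extreme points of the subproblems.

For $p=2$ and $p=3$, a search of the first kind in general position makes $2N_n-1$ and $3N_n+1$ calls, the latter by Euler's formula (see Shaji et al., 2026). For $p\ge4$ the number of vertices no longer determines the number of facets, and the upper bound theorem gives only $K_n=O(N_n^{\lfloor p/2\rfloor})$. One has to know the local shape of the decomposition.

## 3 Earlier results on random instances

### 3.1 The bounds from smoothed analysis

Beier and Vöcking (2004) began the smoothed analysis of nondominated sets. For independent coefficients with bounded densities, the expected number of all nondominated points is $O(n^{2(p-1)})$ (Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015). This also bounds $\mathbb EN_n$. For two objectives in a related perturbation model, Nikolova et al. (2006) bound the expected number of extreme points of a binary problem by $O(n)$. Proposition 4 below adapts the isolation arguments of Beier and Vöcking (2006) and Röglin and Teng (2009).

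### 3.2 The results by Lueker (1982, 1998)

With one objective, the expected integrality gap is $O(\ln^2n/n)$ (Lueker, 1982), and the optimum is typically decided by a small core of items (Goldberg and Marchetti-Spaccamela, 1984). We use the following result on subset sums.

**Proposition 1 (Lueker, 1998).** *If $\zeta_1,\dots,\zeta_m$ are independent and uniform on $[-1,1]$, then*
$$\mathbb E\max_{|t|\le1/2}\ \min_{S\subseteq\{1,\dots,m\}}\Big|t-\sum_{i\in S}\zeta_i\Big|\le Ce^{-cm}.$$

Poisson limits for solution values are known for number partitioning and related models (Borgs et al., 2001; Bauke and Mertens, 2004; Bovier and Kurkova, 2006). From that work we take the use of factorial moments, with a separate treatment of linearly dependent solutions. The product measure of Section 4.3 is familiar from random partitions (Fristedt, 1993).

### 3.3 The tessellation by Gusakova et al. (2022)

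Let $\gamma_\Sigma$ be the centred Gaussian density on $\mathbb R^d$ with nonsingular covariance $\Sigma$. Let $\Pi_\Sigma$ be a Poisson process of points $(A,G)\in\mathbb R\times\mathbb R^d$ with intensity $e^{-A}\gamma_\Sigma(G)$. The function
$$u\mapsto\max_{(A,G)\in\Pi_\Sigma}(A+u\cdot G)$$
defines the Gaussian Voronoi tessellation. It appears in Baryshnikov (2000) and Calka and Yukich (2015), and its dual is studied by Gusakova et al. (2022). The constants below are known from these works and from Gaussian polytopes (Affentranger and Schneider, 1992). We derive them in our normalization. Put
$$\kappa_p=\frac{2^{d/2}\,\Gamma(p/2)}{\sqrt{\pi p}}.$$

**Proposition 2.** *As $L\to\infty$, the sum of $\psi_j(P(u))$ over the nodes $u\in[-L/2,L/2]^d$ of this tessellation, divided by $L^d$, converges almost surely to $i_j(\Sigma)$, where*
$$i_1=\kappa_p\sqrt{\det\Sigma},\qquad i_2=p\,i_1,\qquad i_3=\theta_p\,i_1,\qquad i_4=\det\Sigma.$$

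*Proof.* With $y=\Sigma^{-1}G$ and $\eta=A+\frac12y^T\Sigma y$, we have
$$A+u\cdot G=\eta-\tfrac12(u-y)^T\Sigma(u-y)+\tfrac12u^T\Sigma u.$$
The points $(\eta,y)$ have intensity proportional to $e^{-\eta}$. The tessellation is therefore stationary and ergodic, and it suffices to compute intensities at $u=0$.

Almost surely every node is defined by exactly $p$ points. Apply the Mecke formula and substitute $A_l=t-u\cdot G_l$ for $l=0,\dots,d$. The Jacobian is $\Delta=|\det(G_l-G_0)_{l\ge1}|$, and $\int e^{-pt}\exp(-e^{-t})\,dt=d!$. Hence
$$i_j=\tfrac1p\,\mathbb E\big[\Delta\,\psi_j(\operatorname{conv}\{G_0,\dots,G_d\})\big],$$
where the $G_l$ are independent with density $\gamma_\Sigma$. Now $\Delta$ is distributed as $\sqrt{p\det\Sigma}\,|\det Z|$ for a standard Gaussian $d\times d$ matrix $Z$. The values $\mathbb E|\det Z|=2^{d/2}\Gamma(p/2)/\sqrt\pi$ and $\mathbb E(\det Z)^2=d!$ give $i_1$, $i_2$ and $i_4$.

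Almost surely, $\psi_3$ counts the vertices $G_l$ such that $(-1,0,\dots,0)$ lies in the cone spanned by the $G_k-G_l$. Consider the map $t\mapsto\sum t_lG_l$ on $\{t\in\mathbb R^p:\sum t_l=0\}$. Its law, weighted by $\Delta$, is invariant under orthogonal transformations of the domain. The preimage of a fixed vector thus has a uniform direction, and it lies in a given vertex cone of the regular simplex with probability $\theta_p/p$. ∎

## 4 A new asymptotic analysis

We set
$$T=\frac{3\ln n}{\pi^2},\qquad m_n=\Big(\frac n{\sqrt T}\Big)^d.$$
Section 4.1 bounds the total volume of the polytopes $P(\mu)$, and Section 4.2 shows that few of them have volume much below $T^{d/2}$. Section 4.3 identifies the decomposition near a typical weight. In Section 4.4 the typical weights turn out to account for almost all of the volume, which leaves room for only a few other nodes.

### 4.1 The frontier at scale $n$

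Let $\chi$ be the density of $(e_1,g_1,w_1)$. For $r>0$, the *reduced profit* of item $i$ is $\rho_i=s_i(\lambda)-rw_i$. The density of $(\rho_i,w_i,g_i)$ is
$$\chi_{\lambda,r,\rho}(w,g)=\chi(\rho+rw-\lambda\cdot g,\,g,\,w).$$
For fixed $g$, its support is an interval in $w$ whose endpoints are locally Lipschitz in $(\lambda,r,\rho)$. Hence $(\lambda,r,\rho)\mapsto\chi_{\lambda,r,\rho}$ is locally Lipschitz as a map into $L^1$. It follows that
$$\Phi(\lambda,r)=\beta r+\mathbb E\,(s_1(\lambda)-rw_1)_+$$
is of class $C^2$ for $r>0$, with Hessian $\int(g,-w)(g,-w)^T\chi_{\lambda,r,0}\,dw\,dg$. The Hessian is positive definite, since $\chi_{\lambda,r,0}$ is positive near $(w,0)$ for small $w>0$.

For $\lambda\in\operatorname{cl}W^0$, the derivative $\partial_r\Phi$ increases from $\beta-\mathbb Ew_1<0$ to $\beta$. It has a unique zero $r(\lambda)>0$, which extends to a $C^1$ function near $\operatorname{cl}W^0$. Define
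$$a(\lambda)=\int\chi_{\lambda,r(\lambda),0}\,dw\,dg,$$
let $\nu=\nu_\lambda$ be the law with density $\chi_{\lambda,r(\lambda),0}/a(\lambda)$, and put
$$\xi=\frac{\mathbb E_\nu[wg]}{\mathbb E_\nu[w^2]},\qquad \tilde g=g-w\xi,\qquad \Sigma(\lambda)=\mathbb E_\nu[\tilde g\tilde g^T].$$
By the Schur complement formula, $\varphi(\lambda)=\Phi(\lambda,r(\lambda))$ has Hessian $a(\lambda)\Sigma(\lambda)$.

**Proposition 3.** $\displaystyle\limsup_{n\to\infty}n^{-d}\,\mathbb E\sum_\mu V(\mu)\le\int_{W^0}a^d\det\Sigma\,d\lambda.$

*Proof.* By duality, the linear relaxation has value $\min_{r\ge0}\big(\beta nr+\sum_i(s_i(\lambda)-rw_i)_+\big)$. This differs from $v_n(\lambda)$ by at most $\max_i|s_i(\lambda)|$. The law of large numbers and convexity give $v_n/n\to\varphi$ almost surely, uniformly near $\operatorname{cl}W^0$.

By convergence of subdifferentials (Rockafellar, 1970, Theorem 24.5) and compactness, all sets $P(\mu)/n$ eventually lie in any given neighbourhood of the compact set $\nabla\varphi(\operatorname{cl}W^0)$. The volume of this set is the stated integral. As $n^{-d}\sum_\mu V(\mu)\le2^d$, we may take expectations. ∎

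We record two facts for later use. First, there are $\alpha,\eta>0$ such that, for all $\lambda\in\operatorname{cl}W^0$,
$$\chi_{\lambda,r,\rho}(w,g)\ge c\quad\text{if }w\in[\alpha,2\alpha]\text{ and }|r-r(\lambda)|,\,|\rho|,\,|g|\le\eta. \tag{2}$$

Second, given $\lambda$ and $r$, let $\bar x_i=\mathbf 1\{\rho_i>0\}$. A solution $x$ *flips* item $i$ if $x_i\ne\bar x_i$. Its *slack* is $\sigma(x)=\beta n-\sum_iw_ix_i$. The slack $b(r)$ of $\bar x$ is nondecreasing in $r$ and has mean $n\,\partial_r\Phi(\lambda,r)$. Near $r(\lambda)$, this mean has the sign of $r-r(\lambda)$ and modulus at least $cn|r-r(\lambda)|$. If $b$ changes sign on a range of the grid $\mathbb Z/n$, the first grid point with $b(r)\ge0$ satisfies
$$0\le b(r)<J(r):=\#\{i:|\rho_i|\le1/n\}. \tag{3}$$

### 4.2 Facets of small volume

**Definition 2.** For a node $\mu$, let $D(\mu)\subseteq\mathbb R^n$ be the $d$-dimensional space spanned by the differences of solutions in $X(\mu)$. A *basis* of $\mu$ is a set of $d$ coordinates onto which $D(\mu)$ projects injectively, and $B(\mu)\ge1$ is the number of bases. Given $\delta>0$, the node is *thin* if $D(\mu)$ contains a nonzero vector with fewer than $\delta\ln n$ nonzero entries.

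**Proposition 4.** $\mathbb E\sum_\mu B(\mu)/V(\mu)\le Cn^d$. *Moreover, $\mathbb EF_n^\partial\le Cn^{d-1}$.*

*Proof.* Fix a set $S$ of $d$ items and affinely independent patterns $\zeta^0,\dots,\zeta^d\in\{0,1\}^S$. Condition on all data except $e_S=(e_i)_{i\in S}$. The conditional density of $e_S$ is at most $\Lambda=\prod_{i\in S}\Lambda_i$, where $\Lambda_i$ is $\max\chi$ divided by the marginal density at $(g_i,w_i)$. We have $\mathbb E\Lambda\le(2^d\max\chi)^d$.

Consider the tuples $\mathbf x=(x^0,\dots,x^d)$ of feasible solutions with $x^l_S=\zeta^l$ and
$$\Delta_{\mathbf x}=|\det(g(x^l)-g(x^0))_{l\ge1}|>0.$$
Let $R_{\mathbf x}$ be the set of $\lambda\in W^0$ at which each $x^l$ is the unique best feasible solution with pattern $\zeta^l$. These sets are disjoint and do not depend on $e_S$.

The weight $\lambda_{\mathbf x}$ at which the $p$ solutions tie is an affine function of $e_S$. Since $|\det(\zeta^l-\zeta^0)_{l\ge1}|\ge1$, its conditional density is at most $\Lambda\Delta_{\mathbf x}$. Conditionally, therefore,
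$$\sum_{\mathbf x}\frac{\mathbb P(\lambda_{\mathbf x}\in R_{\mathbf x})}{\Delta_{\mathbf x}}\le\Lambda\operatorname{vol}W^0.$$

If $S$ is a basis of $\mu$, then distinct solutions in $X(\mu)$ have distinct patterns. Any $p$ affinely independent ones have affinely independent patterns and form a tuple with $\mu=\lambda_{\mathbf x}\in R_{\mathbf x}$ and $V(\mu)\ge\Delta_{\mathbf x}/d!$. Summing over the $O(n^d)$ choices of $S$ and the patterns proves the first claim.

The Cauchy–Schwarz inequality now gives $\mathbb EF_n\le(\mathbb E\sum V)^{1/2}(\mathbb E\sum1/V)^{1/2}\le Cn^d$. Only the boundedness of the density was used, so the same bound applies to each subproblem, with a smaller exponent. ∎

The next proposition gains a factor $T^d$ by showing that almost all nodes have many bases.

**Proposition 5.** *For a sufficiently small constant $\delta$, the expected number of thin nodes is $O(n^{d-1/10})$, and*
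$$\mathbb E\sum_{\mu\text{ not thin}}\frac1{V(\mu)}\le\frac{Cn^d}{T^d}.$$

*Proof.* Suppose that $\mu$ is not thin. Given fewer than $d$ coordinates, some nonzero vector of $D(\mu)$ vanishes on them. Every coordinate in its support is independent of them as a functional on $D(\mu)$. Choosing coordinates one at a time gives $B(\mu)\ge(\delta\ln n)^d/d!$, and the second claim follows from Proposition 4.

For the first claim, by Proposition 4 and Cauchy–Schwarz, it suffices to prove
$$\mathbb E\sum_{\mu\text{ thin}}V(\mu)=O(n^{d-1/5}). \tag{4}$$
Cover $W^0$ by $O(n^d)$ cubes of side $1/n$, each with a corner $\lambda\in\operatorname{cl}W^0$. Fix one cube, and let $\mathcal G$ be the set of $r\in\mathbb Z/n$ with $|r-r(\lambda)|\le n^{-1/2}\ln n$. All constants below are uniform in $\lambda$. Outside an event of probability $O(n^{-d-1})$, the following hold.

1. Some $r\in\mathcal G$ satisfies (3).
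2. For all $r\in\mathcal G$ and $y\ge\ln n$, at most $C_0y$ items have $|\rho_i|\le y/n$.
3. For every $r\in\mathcal G$ with $0\le b(r)\le C_0\ln n$, some feasible $\hat x$ with $\sigma(\hat x)\le2/n$ flips only items with $|\rho_i|\le C_1\ln n/n$.

The first statement follows from Hoeffding's inequality. The second follows from Chernoff's bound for $y=2^j\ln n$, $j\ge0$.

For the third, take the items in the box (2) with $|\rho_i|\le C_1\ln n/n$, and discard some at random so that the others are uniform on this set. Each sign of $\rho_i$ then provides at least $cC_1\ln n$ items, with independent sizes uniform on $[\alpha,2\alpha]$. Reserve $\lceil C_0\ln n/\alpha\rceil$ items with $\rho_i<0$, and form pairs of opposite signs from the others.

Flipping a pair changes the slack by a variable whose density is at least $1/(2\alpha)$ on $[-\alpha/2,\alpha/2]$. Discarding at random again, we obtain eight groups of $c'C_1\ln n$ pairs whose changes are independent and uniform on this interval. By Proposition 1 and Markov's inequality, each group approximates every number in $[-\alpha/4,\alpha/4]$ within $1/(8n)$. For large $C_1$, all this fails with probability $O(n^{-d-2})$ for each $r$. Now add reserved items until the slack $b'$ is below $2\alpha$, and let each group consume $(b'-1/n)/8$, up to its error. This gives $\hat x$.

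Assume that the three statements hold, and take $r$ from the first. Up to a constant, the value of $x$ at $\lambda$ is $-\ell(x)$, where
$$\ell(x)=\sum_{i\text{ flipped}}|\rho_i|+r\sigma(x).$$
By the second statement, $\hat x$ flips $O(\ln n)$ items, so $\ell(\hat x)=O(\ln^2n/n)$. If $x$ is optimal at some weight of the cube, then
$$\ell(x)\le\ell(\hat x)+\frac dn\big(\|x-\bar x\|_1+\|\hat x-\bar x\|_1\big)\le O\Big(\frac{\ln^2n}n\Big)+\frac{\ell(x)}2,$$
because only $O(\ln n)$ items have $|\rho_i|\le2d/n$. Hence $\ell(x)\le\epsilon_n:=C_2\ln^2n/n$. All these solutions agree outside a common set of $O(\ln^2n)$ items. The nodes of the cube thus have total volume $O(\ln^{2d}n)$.

Suppose that one of these nodes is thin. Choose $p$ affinely independent optimal solutions, form the $n\times d$ matrix of their differences, and take a nonzero vector of smallest support in its column space. The rows on which this vector vanishes have rank $d-1$. By Cramer's rule, a nonzero multiple $k$ of the vector is a combination of the columns with bounded integer coefficients. So $k$ is an integer vector with $m<\delta\ln n$ nonzero entries and
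$$\|k\|_\infty\le d!,\qquad\sum_{i:k_i\ne0}|\rho_i|\le p\,\epsilon_n,\qquad\Big|\sum_ik_iw_i\Big|\le C\epsilon_n.$$
The pair $(\rho_i,w_i)$ has a bounded density. For fixed $r$ and $m$, the expected number of such vectors is therefore at most
$$\frac{(2\,d!\,n)^m}{m!}\cdot\frac{(C\epsilon_n)^m}{m!}\cdot C\epsilon_n\le C\epsilon_n\Big(\frac{C_3\ln^2n}{m^2}\Big)^m.$$
For small $\delta$, the last power is at most $n^{\delta\ln(C_3/\delta^2)}$, and the sum over $m$ is $O(n^{-3/4})$. A union bound over $\mathcal G$ gives probability $O(n^{-1/4}\ln n)$.

The cube thus contributes $O(n^{-1/4}\ln^{2d+1}n)+(2n)^d\,O(n^{-d-1})$ to (4). Summing over the cubes completes the proof. ∎

### 4.3 The decomposition near a fixed weight

Fix $\lambda\in W^0$ and write $r_0=r(\lambda)$, $a=a(\lambda)$, $\Sigma=\Sigma(\lambda)$ and $\tau=T/(an)$. We first study an idealized model of the items with $|\rho_i|\le\tau T^2$, in which $t_i$ plays the role of $\rho_i/\tau$.

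**Definition 3.** Let $b>0$ and $r_n\to r_0$. The items of the *core problem* are the points $(t_i,w_i,g_i)$ of a Poisson process with intensity $T\,dt\otimes\nu$ on $|t|\le T^2$. With $\bar x_i=\mathbf 1\{t_i>0\}$, a binary vector $x$ is feasible if
$$\sigma(x)=b-\sum_i(x_i-\bar x_i)w_i\ge0.$$
Its value at $u\in\mathbb R^d$ is $\sum_ix_i\big(t_i+r_nw_i/\tau+u\cdot g_i/\sqrt T\big)$.

Let $q(t)=1/(1+e^{-t})$ and $q_i=q(t_i)$. Let $Q$ be the product measure on binary vectors with $Q(x_i=1)=q_i$. We describe a solution by
$$U(x)=\ln(nQ(x)),\qquad y(x)=\frac{\sigma(x)}\tau,\qquad G(x)=\frac1{\sqrt T}\sum_i(x_i-q_i)\tilde g_i.$$
Up to an affine function of $u$ that does not depend on $x$, its value is
$$U-r_ny+u\cdot\big(G-\tau y\,\xi/\sqrt T\big). \tag{5}$$

Draw $x^1,\dots,x^k$ independently from $Q$. The *pattern* of item $i$ is the set of indices $j$ such that $x^j$ flips $i$. A $k$-tuple is *rich* if every nonempty pattern occurs for at least $2m$ items with $t_i\in[k,k+1]$, where $m=\lfloor c_kT\rfloor$. These counts are Poisson variables with means proportional to $T$. For small $c_k>0$, the tuple therefore fails to be rich with probability $O(e^{-cT})$. Here and in Lemma 2, probabilities refer to both the items and the $x^j$.

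**Lemma 2.** *Conditionally on richness, the vector*
$$Z_n=\big(U(x^j)/\sqrt T,\ \sigma(x^j)/\sqrt T,\ G(x^j)\big)_{j\le k}$$
*has a density that converges uniformly to the density of $(\Xi+\Xi_j,\Gamma_j)_{j\le k}$. Here $\Xi,\Xi_j\in\mathbb R^2$ and $\Gamma_j\in\mathbb R^d$ are independent nondegenerate centred Gaussian vectors whose laws do not depend on $j$ or $k$, and $\Gamma_j$ has covariance $\Sigma$. For $k=1$ and every $A>0$, the density is at most $C_Ae^{-A|G|}$.*

*Proof.* Let $h=-q\ln q-(1-q)\ln(1-q)$. An item contributes to $(U,\sigma,\sqrt TG)(x^j)$ the vector
$$\big(-h(t),\,-(q-\bar x)w,\,0\big)+(x^j-q)\,(t,\,-w,\,\tilde g). \tag{6}$$
We have $\int_{\mathbb R} h\,dt=\pi^2/3$, so the choice of $T$ gives $\mathbb EU=o(1)$. Since $q-\bar x$ is odd in $t$, $\mathbb E\sigma=b$. Also $\mathbb EG=0$.

The second and third moments of (6) are integrable in $t$, so the central limit theorem for compound Poisson sums applies. The factors $x^j-q$ are conditionally independent and centred. Hence the first term of (6) produces the common vector $\Xi$, and the second terms produce independent vectors with covariance
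$$\int q(1-q)\,\mathbb E_\nu\big[(t,-w,\tilde g)(t,-w,\tilde g)^T\big]dt=\operatorname{diag}\big(\pi^2/3,\ \mathbb E_\nu w^2,\ \Sigma\big).$$
We used that $q(1-q)$ is an even probability density and that $\mathbb E_\nu[w\tilde g]=0$. This proves convergence in law, also conditionally on richness.

Condition on richness. For each $j$, choose at random $2m$ items with pattern $\{j\}$ and $t\in[k,k+1]$. Arrange them in $2m$ groups containing one item for each $j$. The groups are independent, have a common law that does not depend on $n$, and are independent of the other items. A group $(t_l,w_l,\tilde g_l)_{l\le k}$ contributes
$$\Big(-t_j+\sum_l\ln q(t_l),\quad w_j,\quad-\tilde g_j+\sum_l(1-q(t_l))\tilde g_l\Big)_{j\le k}.$$
As $\sum_l(1-q(t_l))\le ke^{-k}<1$, this map is injective and its Jacobian is bounded away from zero. The contribution thus has a bounded density with bounded support.

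Write $Z_n=S+S'+R$ with independent terms, where $S$ and $S'$ are each a centred sum of $m$ groups, divided by $\sqrt T$. For independent identically distributed vectors with bounded density and finite variance, the density of the normalized sum converges uniformly to the Gaussian one (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). This applies to $S$ and $S'$. Dividing characteristic functions shows that $S'+R$ converges in law. Convolution then gives uniform convergence of the density of $Z_n$.

For the last claim, a subscript $G$ denotes the last $d$ coordinates. As $S$ and $S'$ have bounded densities, the density of $Z_n$ is at most
$$C\,\mathbb P\big(|S_G|\ge|G|/2\big)+C\,\mathbb P\big(|(Z_n-S)_G|\ge|G|/2\big).$$
Every exponential moment of $S_G$ is bounded in $n$ by Hoeffding's lemma. The same holds for $G(x^1)$ by the exponential formula for Poisson sums, since its summands are centred and of size $O(T^{-1/2})$, and its variance is bounded. ∎

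**Lemma 3.** *The points $(U(x),y(x),G(x))$ of all feasible solutions converge in law, on bounded sets, to a mixed Poisson process on $\mathbb R\times[0,\infty)\times\mathbb R^d$ with intensity $\Theta e^{-U}\gamma_\Sigma(G)$. Here $\Theta$ is a positive bounded random variable.*

*Proof.* For every function $f$ of $k$-tuples,
$$\mathbb E\sum_{x^1,\dots,x^k}f=n^k\,\mathbb E\big[e^{-\sum_jU(x^j)}f\big], \tag{7}$$
where on the right the tuple is drawn from $Q$. We count tuples of distinct solutions whose points lie in given bounded boxes.

Rich tuples consist of distinct solutions. Passing from $Z_n$ to the coordinates $(U,y,G)$ multiplies the density by $(\tau/T)^k=(an)^{-k}$. By (7) and Lemma 2, their expected number tends to the integral over the boxes of
$$\mathbb E[\Theta^k]\prod_je^{-U_j}\gamma_\Sigma(G_j),$$
where $a\Theta$ is the density of $\Xi_1$ evaluated at $-\Xi$.

Next consider non-rich $l$-tuples with linearly independent vectors $x^j-\bar x$. Given the $t_i$ and the tuple, the sizes are independent with a bounded density. The slacks depend on some $l$ of them through a nonsingular integer matrix, so they have a bounded joint density. By (7), the expected number of such tuples in the boxes is at most $Cn^l\tau^le^{-cT}=o(1)$.

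Finally, suppose that a tuple of distinct solutions has rank $l<k$, with its first $l$ members independent. For large $n$ it does not contain $\bar x$, because $y(\bar x)=b/\tau\to\infty$. The first $l$ members cannot form a rich tuple. Indeed, write $x^{l+1}-\bar x$ as a combination of the $x^j-\bar x$ with $j\le l$. The singleton patterns would force all coefficients into $\{0,1\}$, and the full pattern would force their sum to be at most $1$. Then $x^{l+1}$ would equal $\bar x$ or an earlier member. Each independent $l$-tuple has at most $2^{lk}$ completions of rank $l$, so these tuples also contribute $o(1)$.

All factorial moments thus converge to those of the stated process. They determine its law because $\Theta$ is bounded. ∎

The random factor $\Theta$ has no effect on the decomposition, as the next proposition shows.

**Proposition 6.** *For a fixed cube of parameters $u$, the four sums of $\psi_j(P(u))$ over the nodes of the core problem in the cube converge jointly in law to those of $\Pi_\Sigma$. Moreover, with probability tending to $1$,*
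$$\#\{i:|t_i|\le1\}\le3T,\quad\text{and some feasible }x\text{ has}\ \sum_{i\text{ flipped}}|t_i|+y(x)\le2\ln n. \tag{8}$$

*Proof.* Let $|u|\le A$ on the cube. For large $n$, the value (5) lies between $U-2r_0y-A|G|$ and $U-r_0y/2+A|G|$. Let $H$ be a large constant. By Lemma 3, with probability close to $1$ some feasible solution has $U-2r_0y-A|G|>-H$. In that case every solution that is optimal in the cube has its point in
$$\mathcal D=\{y\ge0,\ U-r_0y/2+A|G|\ge-H\}.$$

We show that $\mathcal D$ may be replaced by a bounded box. By (7) and Lemma 2, the points of rich solutions have intensity at most $Ce^{-U-(A+1)|G|}$. This function is integrable over $\mathcal D$, and so is the limiting intensity.

For the other solutions $x\ne\bar x$, use $|G|\le\Lambda:=CT^{-1/2}\sum_i|x_i-q_i|$. The exponential formula gives $\mathbb Ee^{2A\Lambda}=e^{O(\sqrt T)}$. Given the $t_i$ and $x$, the slack has a bounded density. The expected number of these solutions in $\mathcal D$ is therefore at most
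$$Cn\tau\,\mathbb E\big[e^{-U}(U+H+A\Lambda)_+;\text{ not rich}\big]\le CT\,\mathbb E\big[e^{A\Lambda};\text{ not rich}\big]=o(1),$$
by Cauchy–Schwarz. The point of $\bar x$ lies outside $\mathcal D$ with probability tending to $1$, since $U\le\ln n$, $y=b/\tau$, and there are $O(T^3)$ items on average.

Thus, with probability arbitrarily close to $1$, the maximum on the cube is determined by the points in a fixed bounded box, both for large $n$ and in the limit. On this box the coefficients of (5) tend uniformly to $(U-r_0y,G)$. The four sums are continuous at almost every finite family of affine functions, so they converge in law.

Given $\Theta$, the limiting points $(U-r_0y,G)$ form a Poisson process whose intensity is $\Theta/r_0$ times that of $\Pi_\Sigma$. This is $\Pi_\Sigma$ with all intercepts shifted by $\ln(\Theta/r_0)$, and it has the same tessellation.

For (8), the first count is Poisson with mean $2T$. The second assertion follows from Lemma 3 and the inequality $\sum_{i\text{ flipped}}|t_i|\le\ln n-U(x)$. ∎

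We return to ($p$KP). Given $L,\varepsilon>0$, let $\mathcal Q(\lambda)$ be the cube with centre $\lambda$ and side $L\sqrt T/n$. We call $\lambda$ *good* if $\mathcal Q(\lambda)\subset W^0$ and
$$\Big|L^{-d}\sum_{\mu\in\mathcal Q(\lambda)}\psi_j\big(P(\mu)/\sqrt T\big)-a(\lambda)^d\,i_j(\Sigma(\lambda))\Big|<\varepsilon\qquad(j=1,\dots,4). \tag{9}$$

**Proposition 7.** *For all $\lambda\in W^0$ and $\varepsilon>0$,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P(\lambda\text{ is not good})=0.$$

*Proof.* Fix $H$, and let $\mathcal G$ be the set of $r\in\mathbb Z/n$ with $|r-r_0|\le H/\sqrt n$. By Chebyshev's inequality, some $r\in\mathcal G$ satisfies (3), except with probability at most $C/H^2$.

For $r\in\mathcal G$, put $t_i=\rho_i/\tau$ and call the items with $|t_i|\le T^2$ the *core*. Their intensity differs from $T\,dt\otimes\nu$ by $O(T^3n^{-1/2})$ in total variation, by the Lipschitz property of Section 4.1. A given item belongs to the core with probability $O(T^3/n)$. The law of the core is therefore within total variation $o(1)$ of the process in Definition 3, uniformly on $\mathcal G$.

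At the weight $\lambda+\tau u/\sqrt T$, the objective divided by $\tau$ is that of Definition 3 with $r_n=r$, summed over all items. The cube $\mathcal Q(\lambda)$ becomes $[-aL/2,aL/2]^d$. Let $\mathcal E(r,b)$ be the event that the problem formed by the core and the number $b$ violates (8), or that its four sums violate (9). This event depends only on the core. By Propositions 2 and 6, for each $b>0$,
$$\limsup_{n\to\infty}\ \max_{r\in\mathcal G}\mathbb P(\mathcal E(r,b))\le\eta_L,$$
where $\eta_L$ does not depend on $b$ and tends to $0$ as $L\to\infty$.

Suppose that $b(r)>0$ and $\mathcal E(r,b(r))$ does not occur. For large $n$ we have $|u\cdot g_i|\le\sqrt T$ on the cube. Subtract from all values the value of $\bar x$ and the constant $rb(r)/\tau$. A feasible solution that flips an item outside the core then has value at most
$$\sum_{i\text{ flipped}}(1-|t_i|)\le3T+1-T^2.$$
The solution in (8) has value at least $-3T-C\ln n$. So no optimal solution flips an item outside the core, and $\lambda$ is good.

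It remains to handle the dependence of $b(r)$ on the core. Except with probability $e^{-cn}$, at least $cn$ items have $t_i>T^2$. Given the core and the indices of these items, their sizes are independent with a bounded density. A sum of $m$ independent variables with densities at most $C$ has density at most $C\sqrt{2/m}$ (Bobkov and Chistyakov, 2014). Hence $b(r)$ has conditional density at most $C/\sqrt n$.

The variable $J(r)$ is determined by the core, and it is binomial with bounded mean. Summing over the $O(H\sqrt n)$ points of $\mathcal G$ and applying Fatou's lemma, we obtain
$$\limsup_{n\to\infty}\mathbb P(\lambda\text{ is not good})\le\frac C{H^2}+CH\int_0^\infty\min(\eta_L,Ce^{-b})\,db.$$
Let $L\to\infty$ and then $H\to\infty$. ∎

### 4.4 The numbers of extreme points and facets

Proposition 8 is the main result. Put
$$I=\int_{W^0}a(\lambda)^d\sqrt{\det\Sigma(\lambda)}\,d\lambda>0.$$

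**Proposition 8.** *With $m_n=(\pi n/\sqrt{3\ln n})^{p-1}$, we have, in $L^1$,*
$$\frac{N_n}{m_n}\to\theta_p\kappa_pI,\qquad\frac{F_n}{m_n}\to\kappa_pI.$$
*The expected number of nondominated facets that are not simplices is $o(m_n)$.*

*Proof.* Fix $\varepsilon>0$. By Proposition 7, Fubini's theorem and Fatou's lemma, the expected volume of the weights that are not good is arbitrarily small if first $L$ and then $n$ is large. For a node $\mu$, put
$$\omega(\mu)=\Big(\frac n{L\sqrt T}\Big)^d\operatorname{vol}\{\lambda\text{ good}:\mu\in\mathcal Q(\lambda)\}\in[0,1].$$
Integrating (9) over the good weights gives, for such $L$ and $n$,
$$\mathbb E\,\Big|\frac1{m_n}\sum_\mu\omega(\mu)\,\psi_j\big(P(\mu)/\sqrt T\big)-\int_{W^0}a^d\,i_j(\Sigma)\,d\lambda\Big|\le2\varepsilon. \tag{10}$$

For $j=4$, the integral in (10) is exactly the upper bound of Proposition 3. Since $m_nT^{d/2}=n^d$, it follows that for large $n$
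$$\mathbb E\sum_\mu(1-\omega(\mu))V(\mu)\le3\varepsilon n^d.$$
Proposition 5 and Cauchy–Schwarz now give
$$\mathbb E\sum_\mu(1-\omega(\mu))\le O(n^{d-1/10})+\big(3\varepsilon n^d\big)^{1/2}\Big(\frac{Cn^d}{T^d}\Big)^{1/2}\le C\sqrt\varepsilon\,m_n,$$
where $C$ does not depend on $\varepsilon$ or $L$.

For $j\le3$, the functional $\psi_j$ is scale invariant and $\psi_j(P(\mu))\le2^d$. We may therefore remove $\omega$ from (10) at a cost of $C\sqrt\varepsilon$. Letting $\varepsilon\to0$ shows that $m_n^{-1}\sum_\mu\psi_j(P(\mu))\to\int a^d\,i_j(\Sigma)\,d\lambda$ in $L^1$.

The two limits follow from (1) and Proposition 4. The last claim follows from $i_2=p\,i_1$, since a facet that is not a simplex has more than $p$ vertices. ∎

**Example 1.** Let all coefficients be independent and uniform, and let $\beta\le1/8$. Write $|\lambda|^2=\sum_{k=1}^p\lambda_k^2$, where $\lambda_p=1-\sum_{k\le d}\lambda_k$. Then $r(\lambda)^2=(3+|\lambda|^2)/(24\beta)\ge1$ and $a=1/r$. Under $\nu$ the profit vector is uniform and $w=s(\lambda)/r$, which gives $\det\Sigma=12^{-d}(3p+1)/(3+|\lambda|^2)$. Hence
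$$I=(2\beta)^{d/2}\sqrt{3p+1}\int_{W^0}(3+|\lambda|^2)^{-p/2}\,d\lambda.$$
For two objectives this yields
$$N_n\sim\arccos\Big(\frac34\Big)\sqrt{\frac{2\pi\beta}3}\ \frac n{\sqrt{\ln n}}.$$

### 4.5 Complexity of the algorithms

We assume exact arithmetic. For `Dummy_Dichotomy`, we pass to the minimization of $n+1-z_k$, $k\le p$, and take $M$ sufficiently large for the instance. Both algorithms then find all nondominated extreme points, and every facet with a real point in `Dummy_Dichotomy` has a positive normal (Przybylski et al., 2019).

**Proposition 9.** *For either algorithm and any order of exploration, $K_n/m_n\to(1+\theta_p)\kappa_pI$ in $L^1$. In particular,*
$$\frac{K_n}{N_n}\to1+\frac1{\theta_p}\qquad\text{in probability.}$$

*Proof.* By Lemma 1, a call of the main loop that improves on its facet returns a new nondominated extreme point. Any other call confirms a facet of the final hull, or a part of one. Each nondominated facet is confirmed at least once, exactly once if it is a simplex, and a bounded number of times in any case.

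In `Bd_Dichotomy`, each extreme point of a subproblem is optimal at a boundary vertex, and each node of a subproblem is a boundary vertex. The initialization therefore involves $O(F_n^\partial)$ points and calls.

In `Dummy_Dichotomy`, the final hull also has facets containing both real and dummy points. If such a facet contains the $k$th dummy point, its normalized weight satisfies $M\lambda_k\le n+1$. For large $M$, the face of the subdivision that has $\lambda$ in its relative interior must then contain a boundary vertex. All real points of the facet are optimal at that vertex. By Lemma 1, these facets cause $O(F_n^\partial)$ calls.

In both cases, $|K_n-N_n-F_n|$ is at most a constant times the sum of $F_n^\partial$ and the number of nondominated facets that are not simplices. Propositions 4 and 8 complete the proof. ∎

## 5 Comparison with experimental results

No new computations were made. The tables below rescale the averages in Tables 2 and 4 of Przybylski et al. (2019). The call counts are those of their implementation of `Dummy_Dichotomy` with exact convex hulls. Their coefficients are integers in $[1,100]$, so our hypotheses do not hold literally and the comparison is only indicative.

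*Three objectives.*

| $n$ | 50 | 100 | 150 | 200 | 250 | 300 | 350 | 400 |
|---|---|---|---|---|---|---|---|---|
| $N_n$ | 58.1 | 173.4 | 332 | 629 | 822.1 | 1177.6 | 1695.2 | 2070.2 |
| $10^2N_n/n^2$ | 2.32 | 1.73 | 1.48 | 1.57 | 1.32 | 1.31 | 1.38 | 1.29 |
| $10^2N_n\ln n/n^2$ | 9.1 | 8.0 | 7.4 | 8.3 | 7.3 | 7.5 | 8.1 | 7.8 |

*Four objectives.*

| $n$ | 50 | 100 | 150 | 200 |
|---|---|---|---|---|
| $N_n$ | 160.7 | 932.4 | 2818 | 5991 |
| $10^3N_n/n^3$ | 1.29 | 0.93 | 0.83 | 0.75 |
| $10^3N_n(\ln n)^{3/2}/n^3$ | 9.9 | 9.2 | 9.4 | 9.1 |
| $K_n/N_n$ | 5.77 | 6.20 | 6.36 | 6.46 |

In both tables $N_n/n^{p-1}$ drifts downwards, and the logarithmic factor removes most of the drift. With four objectives, the number of calls per point increases with $n$ and stays below the limit $1+\pi/\arccos(23/27)\approx6.70$.

## 6 Conclusion

We have determined the leading asymptotics of the numbers of nondominated extreme points, nondominated facets and dichotomic search calls for random knapsack problems with any fixed number of objectives. The distribution of the items and the capacity affect only the common factor $I$. The number of calls per point depends on $p$ alone.

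The proof gives no rate of convergence and does not cover coefficients from a fixed finite range. It also does not cover the assignment problem, for which the largest four-objective instances of Przybylski et al. (2019) need 6.69 calls per point. Whether the same limit holds there remains open.

## References

F. Affentranger and R. Schneider. Random projections of regular simplices. *Discrete Comput. Geom.*, 7, 1992.

Y. P. Aneja and K. P. K. Nair. Bicriteria transportation problem. *Management Sci.*, 25, 1979.

Y. Baryshnikov. Supporting-points processes and some of their applications. *Probab. Theory Related Fields*, 117, 2000.

H. Bauke and S. Mertens. Universality in the level statistics of disordered systems. *Phys. Rev. E*, 70, 2004.

R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. System Sci.*, 69, 2004.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35, 2006.

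R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

S. G. Bobkov and G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 199, 2014.

F. Bökler and P. Mutzel. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In *ESA*, 2015.

C. Borgs, J. Chayes and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms*, 19, 2001.

A. Bovier and I. Kurkova. Local energy statistics in disordered systems: a proof of the local REM conjecture. *Comm. Math. Phys.*, 263, 2006.

T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM*, 62, 2015.

P. Calka and J. E. Yukich. Variance asymptotics and scaling limits for Gaussian polytopes. *Probab. Theory Related Fields*, 163, 2015.

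J. L. Cohon. *Multiobjective Programming and Planning*. Academic Press, 1978.

B. Fristedt. The structure of random partitions of large integers. *Trans. Amer. Math. Soc.*, 337, 1993.

A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *STOC*, 1984.

A. Gusakova, Z. Kabluchko and C. Thäle. The β-Delaunay tessellation II: The Gaussian limit tessellation. *Electron. J. Probab.*, 27, 2022. arXiv:2101.11316.

G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, vol. 1. Birkhäuser, 1982.

G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*, 12, 1998.

A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.*, 41, 2012.

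E. Nikolova, J. A. Kelner, M. Brand and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *ESA*, 2006.

Ö. Özpeynirci and M. Köksalan. An exact algorithm for finding extreme supported nondominated points of multiobjective mixed integer programs. *Management Sci.*, 56, 2010.

A. Przybylski, X. Gandibleux and M. Ehrgott. A recursive algorithm for finding all nondominated extreme points in the outcome set of a multiobjective integer programme. *INFORMS J. Comput.*, 22, 2010.

A. Przybylski, K. Klamroth and R. Lacour. A simple and efficient dichotomic search algorithm for multi-objective mixed integer linear programs. arXiv:1911.08937, 2019.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *FOCS*, 2009.

T. Shaji, A. Sobhanan and H. Charkhgard. Learning to accelerate the weighted sum method for multi-objective combinatorial optimization. arXiv:2612.42538, 2026.
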